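\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1)}}

\title{Piecewise stationarity and vanishing discount expansions in finite risk-sensitive stochastic control under mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
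We consider finite Markov Decision Processes with the discounted risk-sensitive criterion. We assume multi-step transition equivalence, a mixing condition which holds when all transition probabilities are positive. Optimal policies depend on time, and the time at which they become stationary may diverge as the discount factor $\beta$ tends to one. For a fixed model and a bounded range of risk parameters, we prove that some policy with at most $S$ changes of decision rule is within $C(1-\beta)\rho^S$ of the optimal value. This holds for all $S\ge S_0$, and the constants $S_0$, $C$ and $\rho<1$ do not depend on $\beta$. An example shows that the form of the bound is sharp and that the optimal first decision need not stabilise as $\beta\uparrow1$. We also prove counterparts of the Miller--Veinott expansion. For every reward function, the optimal value is a finite sum of rational powers of $-\ln\beta$, up to $O(1-\beta)$, with an explicit constant term. For almost every reward function and all risk parameters outside a discrete set, we determine the exact sequence of optimal decision rules for $\beta$ near one and expand the value to all orders, with oscillating coefficients.
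\end{abstract}

\section{Introduction}

Risk-sensitive control evaluates the cumulative reward $Z$ of a Markov Decision Process (MDP) by the entropic utility
\[
\mu^\gamma(Z):=\tfrac1\gamma\ln\bE\big[e^{\gamma Z}\big],\qquad \mu^0(Z):=\bE[Z];
\]
see \cite{HM72} and the survey \cite{BJ24}. If rewards are discounted by $\beta\in(0,1)$, the decision at time $n$ is made at the effective risk level $\gamma\beta^n$, so optimal policies depend on time. Jaquette \cite{Jaq73,Jaq76} showed that in a finite model some optimal policy is \emph{ultimately stationary}. B\"auerle, Pitera and Stettner \cite{BPS26} gave a new proof and studied the joint dependence of optimal policies on $\beta$ and $\gamma$. In their examples the \emph{turnpike}, the time from which the policy is stationary, can diverge as $\beta\uparrow1$. Ultimate stationarity then gives no information on a long initial period.

For $\gamma=0$ the regime $\beta\uparrow1$ is well understood. One stationary policy is optimal for all $\beta$ near one \cite{Bla62}, and the optimal value has a Laurent series \cite{MV69}. Pitera and Stettner \cite{PS25} explain why the underlying arguments do not carry over to $\gamma\ne0$. The results known in that case, under mixing or communication assumptions, concern the leading order. Suitably normalised discounted values converge to a solution of the averaged Bellman equation \cite{DS99,CF00,CH18,BPS24}. For fixed $n$ and $\beta$ near one, the $n$th discounted decision rule is optimal for the averaged problem \cite{BPS24,PS25}. On the algorithmic side, Hau et al.\ \cite{HPGR22} obtain a $\delta$-optimal policy that is time-dependent for an order of $(1-\beta)^{-1}\ln\frac{1}{\delta(1-\beta)}$ steps. These results do not say how many changes of decision rule are needed, whether optimal decisions settle down as $\beta\uparrow1$, or what replaces the Laurent series.

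We answer these questions for finite models that satisfy the mixing condition (M) of Section~\ref{S:prelim}, which is condition (A.2) of \cite{BPS26}. Multichain and periodic models are not covered. Write $h:=-\ln\beta$.

First, we prove a form of stationarity that is uniform in the discount factor. Fix the model and a bounded range of $\gamma$. For every $\beta\in(0,1)$ and $S\ge S_0$, some policy with at most $S$ switches of decision rule loses at most
\[
C(1-\beta)\rho^{S},
\]
where $S_0$, $C$ and $\rho<1$ do not depend on $\beta$, see Theorem~\ref{th:main}. The loss is not normalised, while the value may be of order $(1-\beta)^{-1}$. In particular, $O(\ln(1/\delta))$ switches give accuracy $\delta\le\frac12$ at every discount factor. No non-degeneracy is assumed. For all but finitely many $\gamma$ in the range we also find one decision rule that is an optimal first decision up to a loss exponentially small in $1/h$, see Corollary~\ref{cor:blackwell}. Example~\ref{ex:chatter}, which has positive transition probabilities, shows that the form of the bound is sharp. It also shows that exact optimality can require an order of $1/h$ switches and that the optimal first decision can change infinitely often as $\beta\uparrow1$.

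Second, for every reward function and fixed $\gamma\ne0$, we show that the optimal value equals
\[
\frac{y_{-1}}h+y_0(x)+\sum_{j=1}^{q-1}b_jh^{j/q}+O(h)
\]
for some integer $q$, with explicit $y_{-1}$ and $y_0$, see Theorem~\ref{th:puiseux}. Fractional powers do occur, see Example~\ref{ex:root}.

Third, for almost every reward function and all $\gamma$ outside a discrete set, we obtain an exact description. For $\beta$ near one, an optimal policy runs once through the maximising rules of the averaged problems with risk levels between $\gamma$ and $0$. The value has an expansion to all orders, whose coefficients from order $h$ on involve the rounding of the switching times, see Theorem~\ref{th:generic}. If, in addition, transition probabilities are positive and there is at least one switch, this gives the turnpike up to $O(1)$ and shows that the value has no Laurent expansion beyond the constant term, see Corollary~\ref{cor:turnpike}.

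The main step is to show that a one-step deviation from a stationary policy either never changes the value or changes it at a finite order in $h$. This bounds the number of sign changes uniformly in $\beta$. The deviation functions are those of \cite{BPS26}, and the use of moments goes back to \cite{Jaq73}. We also use span contraction as in \cite{DS99}, and a linearised improvement step in the spirit of \cite{PB79}. Expansions for a given slowly varying Markov chain are classical \cite{YZ05}. The integral in our constant term is a controlled version of the geometric term found for such chains in \cite{SN07}. The coefficient $y_{-1}$ is the one suggested by the known vanishing discount limits, and we do not regard it as new. Oscillation of optimal actions is familiar from finite-horizon problems \cite{Bat73}.

Section~\ref{S:prelim} fixes the setting and Section~\ref{S:mixing} derives basic estimates. Section~\ref{S:laurent} treats stationary policies. The three groups of results are proved in Sections~\ref{S:piecewise}, \ref{S:value} and \ref{S:generic}. Section~\ref{S:examples} contains the examples.

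\section{Preliminaries}\label{S:prelim}

Let $E$ and $U$ be finite state and action spaces, $p_a(x,y)$ the transition probabilities, and $c\colon E\times U\to\bR$ the reward. We write $\Pi$ for the set of all policies. The finite set $\Pi'$ consists of the decision rules $u\colon E\to U$, identified with stationary policies, and $P^u(x,y):=p_{u(x)}(x,y)$. A Markov policy is a sequence $(u_n)_{n\ge0}$ of rules. It \emph{switches} at time $n\ge1$ if $u_n\ne u_{n-1}$. We set
\[
J_\gamma(x,\pi;\beta):=\mu^\gamma\Big(\sum_{n\ge0}\beta^nc(X_n,a_n)\Big),\qquad w^\beta(x,\gamma):=\sup_{\pi\in\Pi}J_\gamma(x,\pi;\beta),
\]
where the process starts at $x$ and is controlled by $\pi$. A policy is \emph{optimal} if it attains the supremum for all $x$. We abbreviate
\[
h:=-\ln\beta,\qquad \gamma_n:=\gamma\beta^n,\qquad w_\theta:=w^\beta(\cdot,\theta),\qquad J^u_\theta:=J_\theta(\cdot,u;\beta).
\]
The maximum norm is $\|f\|$, the span is $\spn f:=\max f-\min f$, and $\bar x\in E$ is a fixed state.

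For $\theta\in\bR$ and $f\in\bR^E$ let
\[
T^a_\theta f(x):=c(x,a)+\tfrac1\theta\ln\sum_{y}p_a(x,y)e^{\theta f(y)},\qquad T^u_\theta f(x):=T^{u(x)}_\theta f(x),\qquad T_\theta f:=\max_{a\in U}T^a_\theta f,
\]
with the continuous extension to $\theta=0$. These operators are monotone and commute with the addition of constants, so they are non-expansive in the maximum norm. The map $(\theta,f)\mapsto T^a_\theta f$ is real analytic. Its derivative in $f$ is the stochastic matrix
\[
Q^a_\theta[f](x,y):=\frac{p_a(x,y)e^{\theta f(y)}}{\sum_{y'}p_a(x,y')e^{\theta f(y')}},
\]
and $Q^u_\theta[f]$ is defined row by row in the same way. We have
\begin{equation}\label{eq:bellman}
w_\theta=T_\theta(\beta w_{\beta\theta}),\qquad J^u_\theta=T^u_\theta(\beta J^u_{\beta\theta}),
\end{equation}
and an optimal Markov policy exists, see \cite[Section 3]{BPS26}. The \emph{residual} of a rule $u$ at time $n$ is
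\[
\varepsilon_n(u):=w_{\gamma_n}-T^u_{\gamma_n}(\beta w_{\gamma_{n+1}})\ge0 .
\]
A \emph{Bellman policy} is a Markov policy with $\varepsilon_n(u_n)=0$ for all $n$. As in \cite[Section 4]{BPS26}, we use the \emph{deviation functions}
\[
D_{u,x,a}(\beta,\theta):=J^u_\theta(x)-T^a_\theta(\beta J^u_{\beta\theta})(x).
\]
We call $u$ \emph{locally optimal at $\theta$} if $D_{u,x,a}(\beta,\theta)\ge0$ for all $x,a$, that is, if $J^u_\theta=T_\theta(\beta J^u_{\beta\theta})$.

The following assumption is in force throughout the paper.
\begin{enumerate}
\item[(M)] (Multi-step transition equivalence.) There are $N\in\bN$ and $K<\infty$ such that
\[
(P^{u_1}\cdots P^{u_N})(x,y)\le K\,(P^{u_1}\cdots P^{u_N})(x',y)
\]
for all $u_1,\dots,u_N\in\Pi'$ and $x,x',y\in E$.
\end{enumerate}
It holds with $N=1$ if all $p_a(x,y)$ are positive.

We fix an arbitrary $\Gamma>0$ and take risk parameters in $[-\Gamma,\Gamma]$. The constants $C$, $\kappa>0$, $\rho\in(0,1)$, and those implied by $O(\cdot)$, depend on the model and on $\Gamma$. From Section~\ref{S:value} on they may also depend on $\gamma$. They may change between lines and never depend on $\beta$. The symbol $\const$ stands for any constant function on $E$. An \emph{expansion} $F\sim\sum_jF_jh^j$ means that, for each $M$, the remainder after the term $h^M$ is $O(h^{M+1})$ as $h\downarrow0$. Convergence is not asserted. A quantity is $O(h^\infty)$ if it is $O(h^M)$ for each $M$.

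\section{Bellman equations under mixing}\label{S:mixing}

For $B\ge0$, let $\cQ_B$ be the set of stochastic matrices $Q$ with $Q\ge\frac12e^{-B}P^u$ entrywise for some $u\in\Pi'$.

\begin{lemma}[Linearisation and loss of memory]\label{le:mix}
Assume {\rm(M)} and fix $B\ge0$.
\begin{enumerate}
\item[a)] Let $T$ be $T_\theta$ or $T^u_\theta$. If $|\theta|\spn f\le B$ and $|\theta|\spn g\le B$, then $Tf-Tg=Q(f-g)$ for some $Q\in\cQ_B$.
\item[b)] There are $C$ and $\rho<1$, depending on $B$, such that $\spn{Q_1\cdots Q_nf}\le C\rho^n\spn f$ for all $Q_i\in\cQ_B$. Hence, if $b\in[0,1]$ and $z_n=\const+e_n+bQ_nz_{n+1}$ for $0\le n<k$, then
\begin{equation}\label{eq:memory}
\spn{z_0}\le C\sum_{n<k}\rho^n\spn{e_n}+C\rho^k\spn{z_k}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $T^a_\theta f-T^a_\theta g=\bar Q^a(f-g)$, where $\bar Q^a:=\int_0^1Q^a_\theta[g+s(f-g)]\,ds\ge e^{-B}p_a$. This proves a) for $T^u_\theta$. If $a$ and $a'$ attain $T_\theta f(x)$ and $T_\theta g(x)$, then $T_\theta f(x)-T_\theta g(x)$ lies between $\bar Q^{a'}(f-g)(x)$ and $\bar Q^a(f-g)(x)$. So row $x$ of $Q$ can be taken to be a convex combination of these two rows, and one of the weights is at least $\frac12$.

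By (M), all rows of a product of $N$ matrices from $\cQ_B$ dominate $(2e^B)^{-N}K^{-1}$ times a common probability vector. Such a product contracts the span by a fixed factor, which gives b).
\end{proof}

If the recursion holds for all $n$ and $(z_n)$ is bounded, we let $k\to\infty$ in \eqref{eq:memory} without comment.

Let $f(x)$ be the utility $\mu^\theta(\sum_nb_nc(X_n,a_n))$ under a Markov policy started at $x$, with summable weights $b_n\in[0,1]$. Bounding the first $N$ rewards and applying (M) to the law of $X_N$ gives
\begin{equation}\label{eq:apriori}
|\theta|\spn f\le B_0:=\ln K+N\Gamma\spn c .
\end{equation}
This covers $w_\theta$, $J^u_\theta$, and the iterates of $T_\theta$ or $T^u_\theta$ applied to $0$.

\begin{lemma}[Loss of a Markov policy]\label{le:loss}
Assume {\rm(M)}. For every Markov policy $\pi=(u_n)$ there are $Q_n\in\cQ_{B_0}$ such that
\[
w_\gamma-J_\gamma(\cdot,\pi;\beta)=\sum_{n\ge0}\beta^nQ_0\cdots Q_{n-1}\,\varepsilon_n(u_n).
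\]
In particular, the loss is at most $\sum_n\|\varepsilon_n(u_n)\|$, and Bellman policies are optimal. If all transition probabilities are positive, then the loss from each state is at least $\kappa\beta^n\|\varepsilon_n(u_n)\|$ for each $n\ge1$, and every optimal Markov policy is a Bellman policy.
\end{lemma}

\begin{proof}
Let $z_n:=w_{\gamma_n}-J_{\gamma_n}(\cdot,(u_n,u_{n+1},\dots);\beta)$. By \eqref{eq:apriori} and Lemma~\ref{le:mix}~a), $z_n=\varepsilon_n(u_n)+\beta Q_nz_{n+1}$, and we iterate. In the positive case, all entries of $Q_0\cdots Q_{n-1}$, $n\ge1$, are at least $\frac12e^{-B_0}\min p_a(x,y)$.
\end{proof}

\begin{lemma}[The averaged equations]\label{le:average}
Assume {\rm(M)}. The equations
\begin{equation}\label{eq:average}
\psi_\theta+\lambda(\theta)=T_\theta\psi_\theta,\qquad \psi^u_\theta+\lambda^u(\theta)=T^u_\theta\psi^u_\theta
\end{equation}
have unique solutions with $\psi_\theta(\bar x)=\psi^u_\theta(\bar x)=0$. The first solution is locally Lipschitz in $(\theta,c)$, the second is real analytic in $(\theta,c)$, and $\lambda=\max_u\lambda^u$. Moreover,
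\begin{equation}\label{eq:track}
\spn{w_\theta-\psi_\theta}+\spn{\beta w_{\beta\theta}-\psi_\theta}\le Ch,\qquad \spn{J^u_\theta-\psi^u_\theta}+\spn{\beta J^u_{\beta\theta}-\psi^u_\theta}\le Ch .
\end{equation}
\end{lemma}

\begin{proof}
We treat $T_\theta$; the same arguments apply to $T^u_\theta$. Let $f_n:=(T_\theta)^n0$. By \eqref{eq:apriori}, $f_{n+1}=T_\theta0+Q_nf_n$ and $f_{n+1}-f_n=Q_n'(f_n-f_{n-1})$, with matrices in $\cQ_{B_0}$. Thus $\spn{f_n}\le C$, and $f_n-f_n(\bar x)$ converges to a solution. The difference $z$ of solutions for $(\theta,c)$ and $(\theta',c')$ satisfies $z=\const+O(|\theta-\theta'|+\|c-c'\|)+Qz$. So \eqref{eq:memory} gives uniqueness and the Lipschitz property. It follows that $\|\beta\psi_{\beta\theta}-\psi_\theta\|\le Ch$. Hence $z_n:=w_{\beta^n\theta}-\psi_{\beta^n\theta}$ satisfies $z_n=\const+O(h)+\beta Q_nz_{n+1}$, and \eqref{eq:track} follows.

For $Q\in\cQ_B$, the map $(l,f)\mapsto l+(I-Q)f$ is injective on $\bR\times\{f: f(\bar x)=0\}$ by \eqref{eq:memory}. The implicit function theorem therefore gives analyticity of $(\lambda^u,\psi^u)$. Finally, iterating $T^u_\theta\psi_\theta\le\psi_\theta+\lambda(\theta)$ gives $\lambda^u\le\lambda$, with equality if $u$ attains the maximum in $T_\theta\psi_\theta$.
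\end{proof}

The number $\lambda(\theta)$ is the optimal value of the averaged risk-sensitive problem. We call $u$ \emph{maximising at $\theta$} if $T^u_\theta\psi_\theta=T_\theta\psi_\theta$. By uniqueness, this holds if and only if the real analytic functions
\[
d_{u,x,a}(\theta):=\psi^u_\theta(x)+\lambda^u(\theta)-T^a_\theta\psi^u_\theta(x)
\]
are all non-negative at $\theta$, and then $\psi_\theta=\psi^u_\theta$ and $\lambda(\theta)=\lambda^u(\theta)$. Consequently, $[-\Gamma,\Gamma]$ is a finite union of closed intervals on each of which one rule is maximising.

\section{Laurent expansions for stationary policies}\label{S:laurent}

We need expansions that hold for complex risk parameters and uniformly around $\theta=0$.

\begin{proposition}[Expansion for a stationary policy]\label{pr:laurent}
Assume {\rm(M)}. There is an open rectangle $\Omega\subset\bC$, centred at $0$ and containing $[-\Gamma,\Gamma]$, such that the following holds for all $u,x,a$.
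\begin{enumerate}
\item[a)] For small $h$, the functions $\theta\mapsto J^u_\theta-J^u_\theta(\bar x)$ and $\theta\mapsto D_{u,x,a}(\beta,\theta)$ extend holomorphically to $\Omega$. Uniformly on $\Omega$, they have expansions in non-negative integer powers of $h$ with holomorphic coefficients. The coefficients of $h^0$ are $\psi^u_\theta$ and $d_{u,x,a}(\theta)$.
\item[b)] Uniformly on $[-\Gamma,\Gamma]$, we have $J^u_\theta\sim\sum_{j\ge-1}y^u_j(\theta)h^j$ with real analytic coefficients, and $y^u_{-1}(\theta)=\int_0^1\lambda^u(s\theta)\,ds$.
\end{enumerate}
\end{proposition}

\begin{proof}
As $\Pi'$ is finite, we may fix $u$. Put $\bar J_h(\theta):=J^u_\theta-J^u_\theta(\bar x)$.

\step1 We extend $\bar J_h$ holomorphically. Let $V:=\{f\in\bC^E:f(\bar x)=0\}$ and $\Phi(\theta,f):=T^u_\theta f-T^u_\theta f(\bar x)$. The map $\Phi$ and all maps $T^a_\theta f$ are holomorphic near the compact set $\{(\theta,\psi^u_\theta):\theta\in[-\Gamma,\Gamma]\}$. Let $A(\theta):=\partial_f\Phi(\theta,\psi^u_\theta)$, an operator on $V$. For real $\theta$ it is $Q^u_\theta[\psi^u_\theta]$ acting modulo constants. By Lemma~\ref{le:mix} and continuity, there are $k\in\bN$ and a thin rectangle $\Omega$ such that $\psi^u$ is holomorphic and $\|A(\theta)^k\|\le\frac12$ near $\overline\Omega$. With $r:=2^{-1/k}$, the norms
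\[
|f|_\theta:=\sum_{j=0}^{k-1}r^{-j}\|A(\theta)^jf\|
\]
are uniformly equivalent to $\|f\|$. They satisfy $|A(\theta)f|_\theta\le r|f|_\theta$ and $|f|_\theta\le(1+Ch)|f|_{\beta\theta}$.

Equip the bounded holomorphic maps $f\colon\Omega\to V$ with the norm $\sup_\theta|f(\theta)|_\theta$. As $\beta\Omega\subset\Omega$, we can define
\[
(\cS_hf)(\theta):=\Phi(\theta,\beta f(\beta\theta))
\]
on the closed ball of small radius $\epsilon$ around $\psi^u$. Its Lipschitz constant there is at most $r+C(\epsilon+h)$, and $\cS_h\psi^u-\psi^u=O(h)$. For a small fixed $\epsilon$ and all small $h$, it is therefore a contraction of the ball with a ratio independent of $h$. Its fixed point $f_h$ is the limit of the iterates of $\psi^u$, so it is real on the real axis. For $\theta\in[-\Gamma,\Gamma]$, the bounded sequence $z_n:=f_h(\beta^n\theta)-J^u_{\beta^n\theta}$ satisfies $z_n=\const+\beta Q_nz_{n+1}$. Thus $f_h=\bar J_h$ on $[-\Gamma,\Gamma]$.

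\step2 We prove a). Start with $F_0:=\psi^u$. Suppose that $F_M$ is a polynomial in $h$ of degree at most $M$, with coefficients holomorphic near $\overline\Omega$, and that $\cS_hF_M-F_M=O(h^{M+1})$. This difference is jointly holomorphic in $(\theta,h)$ near $\overline\Omega\times\{0\}$, so it equals $h^{M+1}e(\theta)+O(h^{M+2})$ with $e$ holomorphic. Then
\[
F_{M+1}:=F_M+h^{M+1}(I-A(\theta))^{-1}e(\theta)
\]
has the same properties with $M+1$ in place of $M$. By contraction, $\bar J_h-F_M=O(h^{M+1})$ on $\Omega$. The claim for the deviation functions follows from
\[
D_{u,x,a}(\beta,\theta)=T^u_\theta(\beta\bar J_h(\beta\theta))(x)-T^a_\theta(\beta\bar J_h(\beta\theta))(x).
\]

\step3 We prove b). The function $g(\theta,h):=T^u_\theta(\beta\bar J_h(\beta\theta))(\bar x)$ has an expansion $\sum_{j\ge0}g_j(\theta)h^j$ with $g_0=\lambda^u$. By \eqref{eq:bellman}, $J^u_\theta(\bar x)=\sum_n\beta^ng(\beta^n\theta,h)$. A remainder $O(h^{M+2})$ in $g$ contributes $O(h^{M+1})$ to this sum. To each of the other terms we apply the Euler--Maclaurin formula for $t\mapsto e^{-t}g_j(\theta e^{-t})$, all of whose derivatives are $O(e^{-t})$.
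\end{proof}

An expansion does not in general determine the sign of a function, since an exponentially small function may oscillate. The next result rules this out for deviation functions. It uses the rationality in $\beta$ which survives at the level of moments.

\begin{proposition}[Deviations have finite order]\label{pr:rigid}
Assume {\rm(M)}. If all coefficients in the expansion of $D_{u,x,a}$ vanish identically on $\Omega$, then $D_{u,x,a}\equiv0$ on $(0,1)\times\bR$.
\end{proposition}

\begin{proof}
Let $m_k(x)$ be the $k$th moment of the discounted reward under $u$, started at $x$. Conditioning on the first step gives
\[
(I-\beta^kP^u)m_k(x)=\sum_{j<k}\binom kj c(x,u(x))^{k-j}\beta^jP^um_j(x),\qquad k\ge1.
\]
By induction, all moments are rational functions of $\beta$. The same is true if the first action is changed to $a$. The Taylor coefficients of $\theta\mapsto\mu^\theta(Z)$ at $0$ are polynomials in the moments of $Z$. Hence each Taylor coefficient of $D_{u,x,a}(\beta,\cdot)$ at $0$ is rational in $\beta$.

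Under the hypothesis, $D_{u,x,a}=O(h^\infty)$ uniformly on a complex disc around $0$. By Cauchy's estimate, each of these rational functions is $O(h^\infty)$ as $\beta\uparrow1$, so it is zero. Since $D_{u,x,a}(\beta,\cdot)$ is real analytic on $\bR$ for every $\beta$, it vanishes identically.
\end{proof}

Call a deviation function \emph{non-trivial} if it is not identically zero. Such a function has a \emph{leading coefficient}, the first coefficient of its expansion that is not identically zero.

\begin{corollary}[Slow variation away from the zeros]\label{cor:slow}
Assume {\rm(M)}. There is $\ell\in\bN$ such that, for all small $h$, some set $Z_h\subset\bC$ of at most $\ell$ points has the following properties. It contains the zeros in $[-\Gamma,\Gamma]$ of all non-trivial deviation functions. Moreover, if $1\le L\le1/h$ and $\theta\in[-\Gamma,\Gamma]$ satisfies
\begin{equation}\label{eq:far}
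\operatorname{dist}(\theta,Z_h)>Lh|\theta|,
\end{equation}
then, for all $u,x,a$ and $k\ge0$, and with $C$ independent of $L$,
\begin{equation}\label{eq:slow}
|D_{u,x,a}(\beta,\beta^k\theta)-D_{u,x,a}(\beta,\theta)|\le \frac{C(1+k)^{\ell+1}}{L}\,|D_{u,x,a}(\beta,\theta)| .
\end{equation}
\end{corollary}

\begin{proof}
Let $D$ be non-trivial, with leading term $h^jD_j$. Choose an open rectangle $\Omega'\supset[-\Gamma,\Gamma]$, with closure in $\Omega$, whose boundary contains no zero of $D_j$. Let $p$ be the number of zeros of $D_j$ in $\Omega'$, counted with multiplicity. By Hurwitz's theorem, for small $h$ the function $D(\beta,\cdot)$ has exactly $p$ zeros $z_1(h),\dots,z_p(h)$ in $\Omega'$, and they converge to those of $D_j$. Write
\[
D(\beta,\theta)=h^jH_h(\theta)\prod_{i=1}^p(\theta-z_i(h)).
\]
The functions $H_h$ converge uniformly on $\partial\Omega'$, hence on $\overline{\Omega'}$, to a function without zeros. On $[-\Gamma,\Gamma]$ they are thus uniformly Lipschitz and bounded away from zero.

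Let $Z_h$ consist of the points $z_i(h)$ for all non-trivial $D$, and let $\ell$ be at least the sum of the numbers $p$. We have $|\beta^k\theta-\theta|\le kh|\theta|$. By \eqref{eq:far} and $h\le1/L$, the ratio $D(\beta,\beta^k\theta)/D(\beta,\theta)$ is a product of $p+1$ factors of the form $1+O(k/L)$. This gives \eqref{eq:slow}.
\end{proof}

\section{Piecewise stationarity and Blackwell optimality}\label{S:piecewise}

We now state the main result.

\begin{theorem}[Piecewise stationarity, uniformly in the discount factor]\label{th:main}
Assume {\rm(M)} and fix $\Gamma>0$. There are $S_0\in\bN$, $C<\infty$ and $\rho,\beta_0\in(0,1)$, depending only on the model and $\Gamma$, such that the following holds for all $\gamma\in[-\Gamma,\Gamma]$.
\begin{enumerate}
\item[a)] For $\beta\in[\beta_0,1)$, the time axis can be divided into at most $S_0$ intervals $I$, each with a rule $u_I$, so that
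\[
\|\varepsilon_n(u_I)\|\le C(1-\beta)\rho^{\,\sup I-n},\qquad n\in I .
\]
On the unbounded interval the residuals are zero.
\item[b)] For every $\beta\in(0,1)$ and integer $S\ge S_0$, there is a Markov policy $\pi$ with at most $S$ switches such that
\[
w^\beta(x,\gamma)-J_\gamma(x,\pi;\beta)\le C(1-\beta)\rho^S,\qquad x\in E .
\]
\end{enumerate}
\end{theorem}

The rules $u_I$ will be locally optimal. Their existence does not follow from policy iteration, because a change of rule that helps at level $\theta$ may hurt at the later levels $\beta^k\theta$. We use slow variation instead.

\begin{proposition}[Existence of locally optimal rules]\label{pr:local}
Assume {\rm(M)}. There is $L\ge1$ such that, for all small $h$, a locally optimal rule exists at every $\theta\in[-\Gamma,\Gamma]$ satisfying \eqref{eq:far}.
\end{proposition}

\begin{proof}
Let $1\le L\le1/h$ and let $\theta$ satisfy \eqref{eq:far}. No constant below depends on $L$. Put
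\[
\eta_u:=\max_{x,a}\,\big(-D_{u,x,a}(\beta,\theta)\big)\ge0 ,
\]
choose $u$ minimising $\eta_u$, and write $\eta:=\eta_u$. By \eqref{eq:track}, deviation functions are within $Ch$ of the functions $d$. Comparing with a rule that is maximising at $\theta$, we get $\eta\le Ch$. We will find a rule $v$ with $\eta_v\le C\eta/L$. For large $L$ this forces $\eta=0$.

\step1 We define $v$ by a risk-neutral problem. Let $\theta_k:=\beta^k\theta$ and
\[
f_k:=\beta J^u_{\theta_{k+1}},\qquad r(x,a):=-D_{u,x,a}(\beta,\theta),\qquad q^a:=Q^a_\theta[f_0].
\]
Let $z$ solve the ordinary discounted Bellman equation
\begin{equation}\label{eq:aux}
z(x)=\max_a\big[r(x,a)+\beta q^az(x)\big],
\end{equation}
and let $v$ attain the maximum. As $r(x,u(x))=0$, we have $0\le\max_ar(x,a)\le\eta$, so $0\le(1-\beta)z\le\eta$. As in Lemma~\ref{le:mix}~a), $z=\max_ar(\cdot,a)+\beta Qz$ for some $Q\in\cQ_{B_0}$. Together with $r(\cdot,v(\cdot))=(1-\beta)z+\beta(z-q^vz)$, this yields
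\begin{equation}\label{eq:zsmall}
\spn z\le C\eta,\qquad |r(x,v(x))|\le C\eta .
\end{equation}

\step2 We compare $J^v$ with $J^u+z$. By Lemma~\ref{le:average}, $\spn{f_k-f_0}\le C(k+1)h$. Since also $\spn z\le Ch$, the matrices $Q^a_{\theta_k}[f_k+s\beta z]$, $s\in[0,1]$, are within $C(k+1)h$ of $q^a$. A difference of stochastic matrices annihilates constants, so
\begin{equation}\label{eq:newton}
T^a_{\theta_k}(f_k+\beta z)(x)=J^u_{\theta_k}(x)-D_{u,x,a}(\beta,\theta_k)+\beta q^az(x)+O\big((k+1)h\eta\big).
\end{equation}
Take $a=v(x)$ and use \eqref{eq:slow}, \eqref{eq:aux} and \eqref{eq:zsmall}. We obtain
\[
T^v_{\theta_k}\big(\beta(J^u_{\theta_{k+1}}+z)\big)=J^u_{\theta_k}+z+e_k,\qquad \|e_k\|\le C(1+k)^{\ell+1}\eta/L .
\]
Hence the bounded sequence $y_k:=J^v_{\theta_k}-J^u_{\theta_k}-z$ satisfies $y_k=e_k+\beta Q_ky_{k+1}$. By \eqref{eq:memory}, $\spn{y_1}\le C\eta/L$.

\step3 We bound $\eta_v$. As $\beta J^v_{\theta_1}=f_0+\beta z+\beta y_1$, we have
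\[
-D_{v,x,a}(\beta,\theta)\le T^a_\theta(f_0+\beta z)(x)-T^v_\theta(f_0+\beta z)(x)+\spn{y_1}.
\]
By \eqref{eq:newton} with $k=0$, the difference on the right equals
\[
\big[r(x,a)+\beta q^az(x)\big]-\big[r(x,v(x))+\beta q^vz(x)\big]+O(h\eta).
\]
By the choice of $v$ this is at most $Ch\eta$. Thus $\eta_v\le C\eta/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\gamma=0$ there is a stationary Bellman policy, so let $\gamma\ne0$. Fix $L$ from Proposition~\ref{pr:local}. Choose $\beta_0\ge\frac12$ so that the proposition applies and $Lh\le\frac12$ for $\beta\ge\beta_0$. Then also $h\le2(1-\beta)$.

\step1 We construct the intervals. Call $n$ exceptional if $|\gamma_n-z|\le Lh|\gamma_n|$ for some $z\in Z_h$. For a given $z$, this confines $\ln|\gamma_n|$ to an interval of length $\ln\frac{1+Lh}{1-Lh}\le3Lh$. There are therefore at most $\ell(3L+1)$ exceptional times. Each forms an interval by itself and receives a rule with zero residual. The other intervals are the maximal runs of non-exceptional times. The total number is at most $S_0:=\lceil2\ell(3L+1)\rceil+1$.

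If $n$ is not exceptional, then no point of $Z_h$ lies between $\gamma_n$ and $\gamma_{n+1}$. So each deviation function has a constant sign along a run $I$. By Proposition~\ref{pr:local}, one rule $u=u_I$ is locally optimal at $\gamma_n$ for all $n\in I$.

\step2 We prove a). Let $n'\in I$, $\theta:=\gamma_{n'}$ and $f:=\beta J^u_{\beta\theta}$. Local optimality and \eqref{eq:track} give $T_\theta f=J^u_\theta=f+\const+O(h)$. Subtracting \eqref{eq:average}, we get $f-\psi_\theta=\const+O(h)+Q(f-\psi_\theta)$, and so $\spn{f-\psi_\theta}\le Ch$. By \eqref{eq:track} again, $z_n:=w_{\gamma_n}-J^u_{\gamma_n}$ satisfies $\spn{z_{n'+1}}\le Ch$.

On $I$, both $w_{\gamma_n}$ and $J^u_{\gamma_n}$ obey the recursion with the operator $T_{\gamma_n}$. Hence $z_n=\beta Q_nz_{n+1}$ for $n\in I$. As $T_{\gamma_n}$ and $T^u_{\gamma_n}$ agree at $\beta J^u_{\gamma_{n+1}}$, we conclude that
\begin{equation}\label{eq:residual}
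\|\varepsilon_n(u)\|\le\spn{z_{n+1}}\le Ch\rho^{\,n'-n},\qquad n\in I,\ n\le n'.
\end{equation}
Take $n'=\sup I$, or let $n'\to\infty$ if $I$ is unbounded.

\step3 We prove b). Let $\beta\ge\beta_0$ and $s:=\lfloor S/S_0\rfloor-1$. Use $u_I$ on $I$, except at the last $s$ times of each bounded interval, where we use rules with zero residual. This policy has at most $S_0(s+1)\le S$ switches. By a) and Lemma~\ref{le:loss}, it loses at most $CS_0(1-\beta)\rho^s/(1-\rho)$.

If $\beta<\beta_0$, follow an optimal Markov policy for $S$ steps and then keep the rule fixed. The loss is at most $\beta_0^S\spn c/(1-\beta_0)$, and $1-\beta\ge1-\beta_0$. It remains to enlarge $C$ and to replace $\rho$ by $\max\{\rho^{1/S_0},\beta_0\}$.
\end{proof}

\begin{corollary}[Blackwell property up to an exponentially small loss]\label{cor:blackwell}
Assume {\rm(M)}. For all but finitely many $\gamma\in[-\Gamma,\Gamma]$ there are $u\in\Pi'$ and $\kappa_\gamma>0$ with the following property. For all $\beta$ near one, using $u$ at the times $n\le\kappa_\gamma/h$, and rules with zero residual afterwards, loses at most $e^{-\kappa_\gamma/h}$.
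\end{corollary}

\begin{proof}
Exclude the zeros of the leading coefficients of the non-trivial deviation functions. For any other $\gamma$, a fixed complex neighbourhood of $\gamma$ is disjoint from $Z_h$ for small $h$. At its real points, the signs of all deviation functions depend neither on the point nor on small $h$. By Proposition~\ref{pr:local}, there are $t>0$ and a rule $u$, independent of $h$, such that $u$ is locally optimal at $\gamma_n$ for $n\le2t/h$. By \eqref{eq:residual}, the residuals at the times $n\le t/h$ sum to at most $Ch\rho^{t/h}$. Now apply Lemma~\ref{le:loss}.
\end{proof}

\section{Vanishing discount expansion of the optimal value}\label{S:value}

Recall that $\theta\mapsto\psi_\theta$ is piecewise analytic. Set
\[
\chi_\theta:=\partial_\theta(\theta\psi_\theta),
\]
taking a one-sided derivative at the finitely many break points. Let $G(\theta,h)$ be the constant in the averaged Bellman equation at risk level $\theta$ for the modified reward $c(x,a)-h\chi_\theta(x)$. Let $\nu^u_\theta$ be the invariant distribution of $Q^u_\theta[\psi^u_\theta]$, which is unique by Lemma~\ref{le:mix}.

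\begin{theorem}[Expansion for an arbitrary reward function]\label{th:puiseux}
Assume {\rm(M)} and fix $\gamma\ne0$. As $\beta\uparrow1$,
\begin{equation}\label{eq:effective}
w^\beta(x,\gamma)=\frac1h\int_0^1G(s\gamma,h)\,ds+\psi_\gamma(x)+\frac{\lambda(\gamma)}2+O(h).
\end{equation}
Moreover, there are $q\in\bN$ and real numbers $b_j$ such that
\[
w^\beta(x,\gamma)=\frac{y_{-1}}h+y_0(x)+\sum_{j=1}^{q-1}b_jh^{j/q}+O(h),
\]
where
\[
y_{-1}=\int_0^1\lambda(s\gamma)\,ds,\qquad y_0(x)=\psi_\gamma(x)+\frac{\lambda(\gamma)}2-\int_0^1\min_{u:\,\lambda^u(s\gamma)=\lambda(s\gamma)}\langle\nu^u_{s\gamma},\chi_{s\gamma}\rangle\,ds .
\]
\end{theorem}

We use a standard consequence of Weierstrass preparation and Puiseux's theorem, see \cite{BM88,KP02}. Let $I$ be a compact interval, and consider finitely many functions of $(\theta,h)$ that are real analytic near $I\times\{0\}$. Then there are $h_1>0$, $q\in\bN$ and functions $\min I=s_0(h)<\dots<s_r(h)=\max I$ on $(0,h_1)$, given by convergent power series in $h^{1/q}$, with the following property. Each of the given functions has a constant sign, possibly zero, on each strip $\{s_{i-1}(h)<\theta<s_i(h),\ 0<h<h_1\}$.

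\begin{proof}
Let $\zeta(\theta,h)$ be the normalised solution of the modified equation, and put $\xi:=\zeta-\psi_\theta+h\chi_\theta$. Then
\begin{equation}\label{eq:frozen}
\psi_\theta+\xi+G=T_\theta(\psi_\theta-h\chi_\theta+\xi),\qquad \|\xi\|+|G-\lambda(\theta)|\le Ch,
\end{equation}
where the bound comes from Lemma~\ref{le:average}.

\step1 We describe the dependence on $\theta$. Divide the interval between $\gamma$ and $0$ into finitely many intervals $I$ on which $\psi$ and $\lambda$ are restrictions of analytic functions. For a rule $u$, let $G^u$ and $\xi^u$ be defined as above with $T^u_\theta$ in place of $T_\theta$, keeping $\psi_\theta$ and $\chi_\theta$. They are analytic near $I\times\{0\}$. Apply the quoted fact to the functions $d_{u,x,a}$ of the modified reward, to $\partial_\theta(G^u-\lambda)$, and to the coordinates of $\partial_\theta\xi^u$. On each strip one rule $u$ is maximising, so $(G,\xi)=(G^u,\xi^u)$ there. On each strip, $G-\lambda$ and the coordinates of $\xi$ are monotone in $\theta$.

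This has two consequences. By \eqref{eq:frozen}, the total variations of $\xi(\cdot,h)$ and $G(\cdot,h)-\lambda$ are $O(h)$. Also, $\int_0^1G(s\gamma,h)\,ds$ is a finite sum of analytic functions evaluated at the points $(s_i(h),h)$. It is thus a convergent power series in $h^{1/q}$ for a common $q$.

\step2 We prove \eqref{eq:effective}. Let $F_n:=\psi_{\gamma_n}+\xi(\gamma_n,h)$. At $\theta=\gamma_n$ we have $\beta\psi_{\beta\theta}=\psi_\theta-h\chi_\theta+O(h^2)$, unless the closed interval between $\gamma_n$ and $\gamma_{n+1}$ contains a break point. That happens for a bounded number of $n$, and then the error is $O(h)$. By \eqref{eq:frozen} and Step~1,
\[
\sum_{n\ge0}\beta^n\big\|F_n+G(\gamma_n,h)-T_{\gamma_n}(\beta F_{n+1})\big\|=O(h).
\]
As the operators are non-expansive and commute with constants, comparison with \eqref{eq:bellman} gives
\[
w_\gamma=\psi_\gamma+\sum_{n\ge0}\beta^nG(\gamma_n,h)+O(h).
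\]
The function $t\mapsto e^{-t}\lambda(\gamma e^{-t})$ is Lipschitz and its derivative has bounded variation. The trapezoidal rule gives $\sum_n\beta^n\lambda(\gamma_n)=y_{-1}/h+\lambda(\gamma)/2+O(h)$. The function $t\mapsto e^{-t}(G-\lambda)(\gamma e^{-t})$ has variation $O(h)$. Its sum over $t=nh$ therefore differs from $h^{-1}$ times its integral by $O(h)$. This proves \eqref{eq:effective}.

\step3 We identify the coefficients. Since $|G-\lambda|\le Ch$, there are no powers strictly between $h^{-1}$ and $h^0$. Differentiating the equation for $G^u$ at $h=0$ and integrating against $\nu^u_\theta$ gives $\partial_hG^u(\theta,0)=-\langle\nu^u_\theta,\chi_\theta\rangle$. As $G=\max_uG^u$, the quotient $(G-\lambda)/h$ converges to the largest of these derivatives among the rules with $\lambda^u(\theta)=\lambda(\theta)$. Dominated convergence yields $y_0$.
\end{proof}

\section{Generic rewards and exact switching}\label{S:generic}

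In this section we add a non-degeneracy assumption, which involves only the averaged equations.
\begin{enumerate}
\item[(G)] For each $u\in\Pi'$, the functions $d_{u,x,a}$ with $a\ne u(x)$ have only simple real zeros, none of them vanishes at $0$, and no two of them have a common real zero.
\end{enumerate}
We call $\theta$ a \emph{switching point} if more than one rule is maximising at $\theta$.

\begin{lemma}[Genericity]\label{le:generic}
For any transition probabilities satisfying {\rm(M)}, condition {\rm(G)} holds for Lebesgue almost every $c\in\bR^{E\times U}$. Under {\rm(M)} and {\rm(G)}, the switching points form a locally finite set that does not contain $0$. At each of them exactly two rules are maximising. They differ at one state, and they are the unique maximising rules on the two sides of the point.
\end{lemma}

\begin{proof}
Fix $u$ and the values $c(x,u(x))$, $x\in E$. For $a\ne u(x)$ we have $d_{u,x,a}=F_{x,a}-c(x,a)$, where the analytic function $F_{x,a}$ depends only on the fixed values. By Sard's theorem, almost every $c(x,a)$ is a regular value of $F_{x,a}$ different from $F_{x,a}(0)$. The zeros are then simple, and hence countable. A common zero with $d_{u,x',a'}$ is avoided by excluding countably many values of $c(x',a')$. Fubini's theorem gives the first claim.

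Let $u$ be maximising at $\theta$. If $d_{u,x,a}(\theta)>0$ whenever $a\ne u(x)$, then $u$ is the only maximising rule near $\theta$. Otherwise exactly one of these functions vanishes, and there is exactly one other maximising rule $v$. The zero is simple, so $u$ is the only maximising rule on one side of $\theta$. The same applies to $v$, necessarily on the other side.
\end{proof}

Fix $\gamma\ne0$ which is not a switching point. Let $\theta_1,\dots,\theta_m$ be the switching points met on the way from $\gamma$ to $0$, and let $u^0,\dots,u^m$ be the maximising rules on the successive intervals. Put $\sigma_i:=\lambda'(\theta_i+)-\lambda'(\theta_i-)\ge0$.

\begin{theorem}[Exact switching and expansion to all orders]\label{th:generic}
Assume {\rm(M)} and {\rm(G)}, and let $\gamma$ be as above. There are functions
\[
\tau_i(h)\sim\frac{\ln(\gamma/\theta_i)}h+\sum_{j\ge0}\tau_{ij}h^j,\qquad i=1,\dots,m,
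\]
with the following properties.
\begin{enumerate}
\item[a)] For $\beta$ near one, every Bellman policy switches exactly $m$ times and uses $u^0,\dots,u^m$ in this order. Its $i$th switching time $n_i$ is within $O(h^\infty)$ of the interval $[\tau_i,\tau_i+1]$.
\item[b)] Let $\varphi_i:=\lceil\tau_i\rceil-\tau_i$. There are $y_j\in\bR^E$ and polynomials $R_{ij}$ of degree at most $j+1$, vanishing at $0$ and $1$, such that for every $M\ge1$
\[
w^\beta(x,\gamma)=\sum_{j=-1}^My_j(x)h^j+\sum_{i=1}^m\sum_{j=1}^MR_{ij}(\varphi_i)h^j+O(h^{M+1}).
\]
The first of these polynomials is $R_{i1}(\varphi)=\dfrac{\theta_i^2\sigma_i}{2|\gamma|}\,\varphi(1-\varphi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a Bellman policy. Steps 1--3 prove a), and Steps 4--5 prove b).

\step1 We localise the switches. By (G), between $\gamma$ and $0$ a non-maximising action falls short of the maximum in $T_\theta\psi_\theta$ by at least $\kappa\min\{1,\min_i|\theta-\theta_i|\}$. Near $\theta_i$, the shortfall of actions used by neither $u^{i-1}$ nor $u^i$ is at least $\kappa$. By \eqref{eq:track}, the policy uses at time $n$ the rule that is maximising at $\gamma_n$, unless $|\gamma_n-\theta_i|\le Ch$ for some $i$. As $\theta_i\ne0$, the latter times form a window of bounded length. In it, only $u^{i-1}$ and $u^i$ are used. The windows are at least $\kappa/h$ steps from each other and from time $0$.

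\step2 We locate the last switch in a window. Fix $i$, write $v:=u^{i-1}$ and $u:=u^i$, and let $x^*$ be the state where they differ. Put $D(\theta):=D_{u,x^*,v(x^*)}(\beta,\theta)$. By Proposition~\ref{pr:laurent}, $D$ converges in $C^1$ to a function with a simple zero at $\theta_i$. Hence $D$ has a unique zero $\theta_i(h)$ nearby, and $D(\gamma_n)$ increases by at least $\kappa h$ per step around the window. The implicit function theorem, applied to the truncated expansions of $D$, shows that $\theta_i(h)$ has an expansion in powers of $h$. Set $\tau_i:=h^{-1}\ln(\gamma/\theta_i(h))$.

Let $n_i-1$ be the last time, in or immediately before the window, at which $v$ is used. Put $z_n:=w_{\gamma_n}-J^u_{\gamma_n}$ and
\[
\Delta_n:=T^v_{\gamma_n}(\beta w_{\gamma_{n+1}})(x^*)-T^u_{\gamma_n}(\beta w_{\gamma_{n+1}})(x^*)=-D(\gamma_n)+O(\spn{z_{n+1}}).
\]
From time $n_i$ on, $u$ is used for at least $\kappa/h$ steps. By \eqref{eq:memory}, the spans of $z_{n_i}$ and $z_{n_i+1}$ are $O(h^\infty)$. Since $\Delta_{n_i-1}\ge0\ge\Delta_{n_i}$, we get $D(\gamma_{n_i-1})\le O(h^\infty)$ and $D(\gamma_{n_i})\ge-O(h^\infty)$. Thus $n_i$ is within $O(h^\infty)$ of $[\tau_i,\tau_i+1]$.

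\step3 We show that $v$ is used at all earlier times of the window. Let
\[
r_0:=\max\{-D(\gamma_{n_i-1}),0\},\qquad r_k:=-D(\gamma_{n_i-1-k}),\quad k\ge1 .
\]
For bounded $k$ we have $r_k=O(h)$, and $r_k-r_{k-1}\ge\kappa h$ if $k\ge1$. Write $Q^u$ and $Q^v$ for the matrices $Q^u_{\theta_i}[\psi_{\theta_i}]$ and $Q^v_{\theta_i}[\psi_{\theta_i}]$, and define
\[
Z_{-1}:=0,\qquad Z_k:=r_k\mathbf 1_{x^*}+Q^vZ_{k-1}.
\]
For $k\ge1$ we have $Z_k-Z_{k-1}=(r_k-r_{k-1})\mathbf 1_{x^*}+Q^v(Z_{k-1}-Z_{k-2})$. So $(Z_k)$ is non-decreasing, and $Z_k(x^*)-Z_{k-1}(x^*)\ge\kappa h$ for $k\ge1$. For $x\ne x^*$ we have $Z_k(x)\le\max Z_{k-1}$. By induction, each $Z_k$ attains its maximum at $x^*$. Therefore
\begin{equation}\label{eq:maxprinciple}
Z_k(x^*)-Q^uZ_{k-1}(x^*)\ge Z_k(x^*)-Z_{k-1}(x^*)\ge\kappa h,\qquad k\ge1 .
\end{equation}

Let $n=n_i-1-k$ and suppose that $z_{n+1}=Z_{k-1}+\const+O(h^2)$, which is true for $k=0$. Linearising at $\beta J^u_{\gamma_{n+1}}$ gives, with the same constant in both lines,
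\begin{align*}
T^v_{\gamma_n}(\beta w_{\gamma_{n+1}})&=J^u_{\gamma_n}+Z_k+\const+O(h^2),\\
T^u_{\gamma_n}(\beta w_{\gamma_{n+1}})&=J^u_{\gamma_n}+Q^uZ_{k-1}+\const+O(h^2).
\end{align*}
For $k=0$, the rule $v$ is used by definition. For $k\ge1$, \eqref{eq:maxprinciple} gives $\Delta_n>0$, so $v$ is used again. In both cases $z_n=Z_k+\const+O(h^2)$, and the induction continues through the bounded window. This proves a).

\step4 We express the value as a sum over the switches. Fix $M$ and keep the notation $v=u^{i-1}$, $u=u^i$. The matrix $Q(\theta,h):=Q^v_\theta[\beta J^v_{\beta\theta}]$ has an expansion in $h$ with analytic coefficients and first term $Q^v_\theta[\psi^v_\theta]$. By Lemma~\ref{le:mix}, $I-Q^v_\theta[\psi^v_\theta]$ is invertible on row vectors of mass zero. Solving order by order, we find a row vector $\nu(\theta,h)=\nu^v_\theta+\sum_{j=1}^M\nu_j(\theta)h^j$ of mass one, with analytic coefficients, such that
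\begin{equation}\label{eq:forward}
\nu(\theta,h)Q(\theta,h)=\nu(\beta\theta,h)+O(h^{M+1}).
\end{equation}
Set $n_0:=0$. By duality, Lemma~\ref{le:mix}~b) says that products of the matrices $Q(\gamma_n,h)$ contract row vectors of mass zero geometrically. As $n_i-n_{i-1}\ge\kappa/h$, every row of $Q(\gamma_{n_{i-1}},h)\cdots Q(\gamma_{n_i-1},h)$ equals $\nu(\gamma_{n_i},h)+O(h^{M+1})$.

Define the vectors $Y^i_n:=\exp\big(\gamma_n(w_{\gamma_n}-J^{u^i}_{\gamma_n})\big)$ and the numbers
\[
H_i(\theta,h):=\ln\big\langle\nu(\theta,h),\exp\big(\theta(J^u_\theta-J^v_\theta)\big)\big\rangle .
\]
The exponents have bounded spans, so $H_i$ is well defined for small $h$. By \eqref{eq:bellman}, $Y^{i-1}_n=Q(\gamma_n,h)Y^{i-1}_{n+1}$ for $n_{i-1}\le n<n_i$. Also, $Y^{i-1}_{n_i}$ is the pointwise product of $Y^i_{n_i}$ and $\exp(\theta(J^u_\theta-J^v_\theta))$ at $\theta=\gamma_{n_i}$. So if $\ln Y^i_{n_i}=A+O(h^{M+1})$ for a scalar $A$, then
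\[
\ln Y^{i-1}_{n_{i-1}}=A+H_i(\gamma_{n_i},h)+O(h^{M+1}).
\]
By a), $Y^m_{n_m}\equiv1$. Backward induction gives
\begin{equation}\label{eq:sum}
w_\gamma=J^{u^0}_\gamma+\frac1\gamma\sum_{i=1}^mH_i(\gamma_{n_i},h)+O(h^{M+1}).
\end{equation}

\step5 We expand \eqref{eq:sum}. Taking the scalar $\theta(J^u_\theta-J^v_\theta)(\bar x)$ out of the logarithm and using Proposition~\ref{pr:laurent}, we get
\[
H_i(\theta,h)=\frac1h\int_0^\theta(\lambda^u-\lambda^v)(s)\,ds+\sum_{j=0}^MH_{ij}(\theta)h^j+O(h^{M+1}),
\]
with analytic $H_{ij}$ independent of $M$. Substitute $\theta=\theta_i(h)e^{-h\varphi}$, which equals $\gamma_{n_i}$ for $\varphi=n_i-\tau_i$. Taylor's formula gives $\sum_{j=-1}^M\tilde R_{ij}(\varphi)h^j+O(h^{M+1})$, uniformly for bounded $\varphi$, where $\tilde R_{ij}$ is a polynomial of degree at most $j+1$.

At $\theta=\theta_i(h)$ we have $J^u_\theta=T^v_\theta(\beta J^u_{\beta\theta})$, that is,
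\[
\exp\big(\theta(J^u_\theta-J^v_\theta)\big)=Q(\theta,h)\exp\big(\beta\theta(J^u_{\beta\theta}-J^v_{\beta\theta})\big).
\]
By \eqref{eq:forward}, $H_i(\theta,h)=H_i(\beta\theta,h)+O(h^{M+1})$ at this point. Hence $\tilde R_{ij}(0)=\tilde R_{ij}(1)$ for all $j$. In particular $\tilde R_{i,-1}$ and $\tilde R_{i0}$ are constant, and replacing $n_i-\tau_i$ by $\varphi_i$ causes an error $O(h^\infty)$. The expansion in b) follows with $R_{ij}:=(\tilde R_{ij}-\tilde R_{ij}(0))/\gamma$. As $\lambda^u(\theta_i)=\lambda^v(\theta_i)$, the coefficient of $\varphi^2$ in $R_{i1}$ is
\[
\frac{\theta_i^2\,(\lambda^u-\lambda^v)'(\theta_i)}{2\gamma}=-\frac{\theta_i^2\sigma_i}{2|\gamma|},
\]
and this determines $R_{i1}$.
\end{proof}

\begin{corollary}[Turnpike growth and failure of the Laurent expansion]\label{cor:turnpike}
In the setting of Theorem~\ref{th:generic}, suppose that all transition probabilities are positive and $m\ge1$. For $\beta$ near one, every optimal Markov policy has exactly $m$ switches and becomes stationary at time $h^{-1}\ln(\gamma/\theta_m)+O(1)$. Moreover, the bounded quantity
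\[
h^{-1}\big(w^\beta(x,\gamma)-y_{-1}/h-y_0(x)\big)
\]
has no limit as $\beta\uparrow1$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{le:loss}. For $u=u^i$ and $v=u^{i-1}$, subtracting the averaged equations gives
\[
\lambda^u(\theta)-\lambda^v(\theta)+(I-Q)(\psi^u_\theta-\psi^v_\theta)=d_{u,x^*,v(x^*)}(\theta)\,\mathbf 1_{x^*}
\]
for a stochastic matrix $Q$ with entries at least $\kappa$. Integrating against its invariant distribution yields $|\lambda^u-\lambda^v|\ge\kappa|d_{u,x^*,v(x^*)}|$. The zero at $\theta_i$ is simple, so $\sigma_i>0$.

Let $\omega$ be the $1$-periodic extension of $\varphi(1-\varphi)$ from $[0,1]$, and let $t_i:=\ln(\gamma/\theta_i)$. The quantity in question equals $y_1(x)+F(1/h)+O(h)$, where
\[
F(s):=\sum_{i=1}^m\frac{\theta_i^2\sigma_i}{2|\gamma|}\,\omega(t_is+\tau_{i0}).
\]
The function $F$ is almost periodic. It is not constant, since $F''<0$ outside a discrete set. Therefore it has no limit at infinity.
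\end{proof}

\section{Examples}\label{S:examples}

In both examples all transition probabilities are positive, so (M) holds.

\begin{example}[Sharpness of Theorem~\ref{th:main} and oscillation of the first decision]\label{ex:chatter}
Let $E=\{1,\dots,6\}$ and $U=\{a,b\}$. The rewards are $c(5,\cdot)=2$, $c(6,\cdot)=-1$, and zero elsewhere. Let $\nu$ be the uniform distribution on $E$. From the states $4,5,6$ the next state has law $\nu$. The other transitions are
\begin{align*}
p_a(1,\cdot)&=\tfrac45\nu+\tfrac1{10}\delta_2+\tfrac1{10}\delta_4, & p_b(1,\cdot)&=\tfrac45\nu+\tfrac1{10}\delta_2+\tfrac1{20}\delta_5+\tfrac1{20}\delta_6,\\
p_a(2,\cdot)&=\tfrac45\nu+\tfrac1{10}\delta_1+\tfrac1{10}\delta_4, & p_b(2,\cdot)&=p_a(2,\cdot),\\
p_a(3,\cdot)&=\tfrac45\nu+\tfrac15\delta_1, & p_b(3,\cdot)&=\tfrac45\nu+\tfrac15\delta_2 .
\end{align*}
The states $1$ and $2$ mirror each other, except that state $1$ offers a lottery. State $3$ chooses between them.

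The concave function $r(\theta):=1-\frac12(e^{2\theta}+e^{-\theta})$ is positive exactly on $(\theta^*,0)$, where $\theta^*:=\ln\frac{\sqrt5-1}2$. Fix any $\gamma\in[-1,\theta^*)$. For a large integer $j$ take $\beta=(\theta^*/\gamma)^{1/j}$, so that $\gamma_j=\theta^*$ and $j=h^{-1}\ln(\gamma/\theta^*)$.

The vectors $W_n:=\exp(\gamma_nw_{\gamma_n})$ satisfy
\[
W_n(x)=\min_{a'\in U}e^{\gamma_nc(x,a')}\sum_yp_{a'}(x,y)W_{n+1}(y).
\]
With $g_n:=W_n(2)-W_n(1)$ and $A_n:=W_n(4)\,r(\gamma_n)^+$, this gives
\[
g_n=\tfrac1{10}(A_{n+1}-g_{n+1}).
\]
We have $A_n=0$ for $n\le j$. For $n>j$, concavity gives $r(\gamma_{n+1})\le2r(\gamma_n)$. Also $W_{n+1}(x)\ge\frac45W_{n+1}(4)$ for $x\ne5$, so $W_n(4)\ge\frac23W_{n+1}(4)$. Thus $A_{n+1}\le3A_n$ for $n>j$, and
\[
g_j=\sum_{k\ge1}(-1)^{k-1}10^{-k}A_{j+k}\ge\tfrac7{100}A_{j+1}\ge\kappa h\,W_{j+1}(4),\qquad g_{j-k}=(-\tfrac1{10})^kg_j\quad(0\le k\le j).
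\]
At time $n=j-1-k\ge0$, the only action with zero residual in state $3$ is therefore $a$ for even $k$ and $b$ for odd $k$. Since $\max W_n\le e\max W_{n+1}$, \eqref{eq:apriori} gives $W_n(3)\le Ce^kW_{j+1}(4)$. So the other action has residual
\[
\frac1{|\gamma_n|}\ln\Big(1+\frac{|g_{n+1}|}{5W_n(3)}\Big)\ge\kappa h\,30^{-k}.
\]

A Markov policy with at most $S\le j-3$ switches takes the wrong action for some $k\le S+1$, hence at a time $1\le n<j$. By Lemma~\ref{le:loss} and $\beta^n\ge|\theta^*|$, it loses at least
\[
\kappa(1-\beta)\,30^{-S}.
\]
Thus Theorem~\ref{th:main}~b) is sharp up to the values of its constants. Every optimal Markov policy has at least $j-1$ switches, so the number of switches in Theorem~\ref{th:generic}~a) need not stay bounded without (G). Finally, the optimal first action in state $3$ is $a$ for odd $j$ and $b$ for even $j$. Hence, for no $\gamma\in[-1,\theta^*)$ is one rule an optimal first decision for all $\beta$ near one, and the loss in Corollary~\ref{cor:blackwell} cannot be replaced by zero.
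\end{example}

\begin{example}[A fractional power in the optimal value]\label{ex:root}
Let $E=\{-1,0,1\}$, $U=\{a,b\}$, and
\[
p_a(x,\cdot)=(\tfrac1{10},\tfrac7{10},\tfrac15),\quad p_b(x,\cdot)=(\tfrac15,\tfrac7{10},\tfrac1{10}),\quad c(x,a)=x,\quad c(x,b)=x+\tfrac15 .
\]
Let $X$ have law $p_a(x,\cdot)$. Its mean is $\frac1{10}$ and its third cumulant is $\frac3{250}$, so
\[
F(\theta):=\mu^\theta(X)+\mu^{-\theta}(X)=\tfrac15+\tfrac{\theta^2}{250}+O(\theta^4).
\]
Fix $\gamma\ne0$ so small that the even function $F$ increases on $[0,|\gamma|]$, and let $u\equiv a$. The functions $w_\theta(x)-x$ and $J^u_\theta(x)-x$ do not depend on $x$. By \eqref{eq:bellman},
\[
w_\gamma-J^u_\gamma=\sum_{n\ge0}\beta^n\big(\tfrac15-\beta F(\gamma_{n+1})\big)^+=\frac{1+o(1)}{h|\gamma|}\int_0^{\sqrt{50h}}\Big(\frac h5-\frac{\theta^2}{250}\Big)d\theta=\frac{2\sqrt2+o(1)}{3|\gamma|}\sqrt h .
\]
By Proposition~\ref{pr:laurent}, the expansion of $J^u_\gamma$ contains only integer powers of $h$. The optimal value therefore has a non-zero term of order $\sqrt{1-\beta}$, which cannot happen in a finite risk-neutral MDP.
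\end{example}

\end{document}
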